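\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata,arrows,positioning}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\AEL}{\A_{\mathrm{el}}}
\newcommand{\del}{\delta_{\mathrm{el}}}
\newcommand{\fel}{f_{\mathrm{el}}}
\newcommand{\blank}{\underline{b}}
\newcommand{\Lval}{L_{\mathrm{v}}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\PV}{\mathit{PV}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}

\begin{document}

\title{Least Elastic Over-approximations of\\
Quantified Data Automata from Prefix Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Garg, L\"oding, Madhusudan, and
Neider that every quantified data automaton (QDA) has a computable least
over-approximation by an elastic QDA. As in their proof, automata are compared
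on valuation words, and the data formulas form a finite lattice under
implication. We erase the blanks from the prefix tree of the language and
observe that the result maps into every elastic over-approximation. This needs
no powerset construction, and the existence proof applies to every set of
formula words, regular or not. We then deduce that the original powerset
automaton is optimal if the given QDA is trim, or if all automata are complete.
An example shows that this last statement fails when neither is assumed.
\end{abstract}

\section{Introduction}

Invariants of programs over arrays and lists often quantify universally over
cells. Garg, L\"oding, Madhusudan, and Neider~\cite{GLMN13} represent such
invariants by \emph{quantified data automata} (QDAs), which read the positions
of the variables in a list and then test a formula on the data found there. A
QDA is \emph{elastic} (an EQDA) if it never changes state on a \emph{blank}, a
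cell that carries no variable. Elasticity is what allows a learned automaton to
be passed on to decidable logics such as the array property
fragment~\cite{APF} and the decidable fragment of \textsc{Strand}~\cite{Strand}.

The two classes are linked by the \emph{unique minimal over-approximation
theorem} of~\cite{GLMN13}: among the EQDA languages of valuation words that
contain the language of a given QDA there is a least one, and an automaton for
it can be computed. In this paper, we give a simpler proof of that theorem. We
assume throughout that the data formulas form a finite lattice under
implication. The original proof uses this too, and the theorem can fail without
it (Appendix~A).

\smallskip
\noindent{\bf Over-approximation Using Skeleton Trees:}
The original proof transforms the given automaton. It closes sets of states
under blank transitions and runs a modified powerset construction. To show that
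the result is optimal, it works back from each state in a reachable set to a
second input word that reaches this state.

We start from the language instead. We take its prefixes, erase their blanks,
and use the resulting \emph{skeletons} as states. There are finitely many,
since no variable occurs twice. Every transition of this \emph{skeleton tree}
is taken by some word of the language, so every elastic over-approximation must
have a corresponding transition.

The proof (Section~\ref{sec:tree}) has no sets of states, no closure operation,
and no reconstruction of inputs. It keeps two elementary observations
of~\cite{GLMN13}: blanks can be deleted from a run of an EQDA, and the data at
the quantified positions can be chosen freely. It also shows that regularity is
needed only to \emph{compute} the over-approximation, whose number of states is
bounded in terms of the number of variables alone.

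\smallskip
\noindent{\bf The Powerset Construction:}
The formal statement in~\cite[Theorem~3]{GLMN13} names the powerset automaton
$\AEL$ as the least over-approximation of a QDA $\A$. We recover this form in
Section~\ref{sec:powerset}, using the standard description of the reachable
sets that also underlies the original proof. This form needs a small proviso.
It holds as printed if all transition functions are total. If transitions may
be missing, as they may in~\cite{GLMN13}, then the useless transitions of $\A$
must first be deleted; Appendix~A has a three-state counterexample otherwise.
The skeleton tree needs no such proviso.

\smallskip
\noindent{\bf Related Work:}
The model, the notion of a formula word, and the theorem are due
to~\cite{GLMN13}. Longer accounts of QDAs appear in~\cite{GLMN15,Neider}; our
comparisons and our correction refer only to the arXiv text of~\cite{GLMN13}.
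Garg, Madhusudan, and Parlato~\cite{GMP13} extend the theorem to skinny trees.
They also note that there are only finitely many elastic automata once the data
formulas are ignored, and use this for widening. The same finiteness makes our
construction possible.

Merging states of a prefix tree is a classical technique in grammatical
inference~\cite{OG92}, and it has been used to learn EQDAs from finite
samples~\cite{ICE}. The closest precedent for our argument is Angluin's
construction of the smallest reversible language that contains a finite sample,
which performs only the merges that are forced~\cite{Angluin82}. We apply this
idea to the whole, possibly infinite, language. For elasticity the forced merges
can be written down at once.

\section{Overview}

Consider two quantified variables $y_1,y_2$ and no pointers. Write $\blank$ for
a blank and $d(y_i)$ for the datum at $y_i$. Suppose that an elastic automaton
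$\B$ has to accept
\[
y_1\,y_2 \text{ if } d(y_1)=d(y_2),\qquad
y_1\,\blank\,y_2\,\blank \text{ if } d(y_1)<d(y_2),\qquad
\blank\,y_2\,y_1 \text{ always.}
\]
Each blank in these words forces a self-loop in $\B$. The first two words
therefore end in the same state, whose formula must be implied by
$d(y_1)\le d(y_2)$. Assuming that this formula is in the lattice, we can draw
all these obligations as an automaton, in which states shown without a formula
carry $\false$:

\begin{center}
\begin{tikzpicture}[>=stealth,auto,
  st/.style={draw,circle,thick,inner sep=0pt,minimum size=8mm}]
  \node[st] (e)  at (0,0)      {$\varepsilon$};
  \node[st] (a)  at (2,0.55)   {$y_1$};
  \node[st] (ab) at (4,0.55)   {$y_1y_2$};
  \node[st] (b)  at (2,-0.55)  {$y_2$};
  \node[st] (ba) at (4,-0.55)  {$y_2y_1$};
  \node[right=1mm of ab] {$d(y_1)\le d(y_2)$};
  \node[right=1mm of ba] {$\true$};
  \draw[<-] (e.west) -- +(-0.4,0);
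  \path[->] (e)  edge node {$y_1$} (a)
                 edge node[swap] {$y_2$} (b)
                 edge[loop above] node {$\blank$} ()
            (a)  edge node {$y_2$} (ab)
                 edge[loop above] node {$\blank$} ()
            (ab) edge[loop above] node {$\blank$} ()
            (b)  edge node[swap] {$y_1$} (ba);
\end{tikzpicture}
\end{center}

This automaton is elastic and meets the requirements. It contains only what was
forced on $\B$, so it is the least solution. Nothing changes if there are
infinitely many requirements, because the tree cannot grow deeper than the
number of variables.

\section{Quantified Data Automata}

We recall the model of~\cite{GLMN13}. Fix disjoint finite sets $\PV$ of pointer
variables and $Y$ of quantified variables, and a nonempty data domain $D$. A
\emph{symbolic word} is a word over $\Pi=2^{\PV}\times(Y\cup\{-\})$, and the
\emph{blank} is the letter $\blank=(\emptyset,-)$. A symbolic word is
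\emph{well-formed} if it contains every variable of $\PV\cup Y$ exactly once. A
\emph{valuation word over $u$} is a well-formed word $u$ with an element of $D$
attached to each position.

Fix also a finite set $F$ of pairwise inequivalent formulas in the unknowns
$d(y)$, $y\in Y$, that contains $\true$ and $\false$ and is a lattice under
implication. Thus a join $\bigsqcup_i\varphi_i$ implies $\psi\in F$ exactly when
every $\varphi_i$ does, and the empty join is $\false$. The join need not be
the disjunction. For a valuation word $v$, we write $v\models\varphi$ if
$\varphi$ holds when each $d(y)$ is the datum at the position of $y$. These
positions are distinct, so over any well-formed word every assignment to the
unknowns is realized by some valuation word.

A \emph{QDA} $\A=(Q,q_0,\Pi,\delta,f)$ has a finite set of states $Q$, an
initial state $q_0$, a partial transition function
$\delta\colon Q\times\Pi\to Q$, and a labeling $f\colon Q\to F$. We extend
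$\delta$ to words and to sets of states as usual, and say that $\A$ \emph{has a
run} on $u$ if $\delta(q_0,u)$ is defined. A run on a word that is not
well-formed must end in a state labeled $\false$. The QDA accepts a valuation
word $v$ over $u$ if it has a run on $u$ and $v\models f(\delta(q_0,u))$. The
accepted valuation words form the language $\Lval(\A)$. An \emph{EQDA} is a QDA
all of whose $\blank$-transitions are self-loops. All automata below are over
the same $\PV$, $Y$, $D$, and $F$.

A \emph{formula word} is a pair $(u,\varphi)$ of a well-formed word $u$ and a
formula $\varphi\in F$. We exclude $\varphi=\false$, so that $\varphi$ is always
satisfiable. A set $W$ of formula words describes the language
\[
\Lval(W)=\bigcup_{(u,\varphi)\in W}
 \{v \mid v \text{ is a valuation word over $u$ and } v\models\varphi\}.
\]
Every QDA language has this form: $\Lval(\A)=\Lval(W_\A)$, where $W_\A$ consists
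of the pairs $(u,f(\delta(q_0,u)))$ whose second component is defined and is
not $\false$.

\section{Least Over-approximation Using Skeleton Trees}\label{sec:tree}

The \emph{skeleton} $\sk(u)$ of a symbolic word $u$ is $u$ with its blanks
erased. Let $W$ be any set of formula words. By a \emph{prefix of $W$} we mean a
prefix of a word $u$ with $(u,\varphi)\in W$ for some $\varphi$. The states of
the \emph{skeleton tree} $\T_W$ are the initial state $\varepsilon$ and the
skeletons of the prefixes of $W$. Its transitions and its labeling $g$ are
\begin{gather*}
\sk(x)\xrightarrow{\;a\;}\sk(xa)
  \quad\text{for each prefix $xa$ of $W$, where $a\in\Pi$},\\
g(s)=\bigsqcup\{\varphi\mid (u,\varphi)\in W,\ \sk(u)=s\}.
\end{gather*}

This is an EQDA. It is finite because each letter of a state contains a variable
and no variable is repeated, so states have length at most $|\PV|+|Y|$. An
$a$-transition from $s$ leads to $sa$ if $a\ne\blank$ and to $s$ if $a=\blank$.
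Hence $\T_W$ is deterministic and elastic, and a run on $u$ ends in $\sk(u)$.
Finally, $g(\sk(u))=\false$ unless $u$ is well-formed, since well-formedness
depends only on the skeleton.

\begin{theorem}\label{thm:tree}
Let $W$ be any set of formula words over a finite lattice $F$ ordered by
implication. Then $\Lval(W)\subseteq\Lval(\T_W)$, and
$\Lval(\T_W)\subseteq\Lval(\B)$ for every EQDA $\B$ with
$\Lval(W)\subseteq\Lval(\B)$.
\end{theorem}

\begin{proof}
If $(u,\varphi)\in W$, then by definition $\T_W$ has a run on $u$ and
$\varphi\Rightarrow g(\sk(u))$. This is the first inclusion.

For the second, let $h(s)$ be the state that $\B$ reaches on the word $s$, and
let $f_\B$ be the labeling of $\B$. Take $(u,\varphi)\in W$. The formula
$\varphi$ is satisfiable and $\B$ accepts $u$ with all data that satisfy it. So
$\B$ has a run on $u$, and $\varphi$ implies the label of its last state. The
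blanks in this run are self-loops, so after each prefix $x$ the run is in state
$h(\sk(x))$, which in particular is defined. Thus
\[
h(\sk(x))\xrightarrow{\;a\;}h(\sk(xa))\ \text{ for each prefix $xa$ of $u$},
\qquad
\varphi\Rightarrow f_\B(h(\sk(u))).
\]
As $(u,\varphi)$ ranges over $W$, the first fact says that $h$ maps every
transition of $\T_W$ to a transition of $\B$, and the second gives
$g(s)\Rightarrow f_\B(h(s))$ for every state $s$. Since $h(\varepsilon)$ is
initial, $h$ maps accepting runs of $\T_W$ to accepting runs of~$\B$.
\qed
\end{proof}

The unique minimal over-approximation theorem is the case $W=W_\A$.

\begin{corollary}\label{cor:main}
From any QDA $\A$ over such a lattice one can compute an EQDA whose language of
valuation words is the least EQDA language containing $\Lval(\A)$. Its number
of states is bounded in terms of $|\PV|$ and $|Y|$ alone.
\end{corollary}

\begin{proof}
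Only the computability of $\T_{W_\A}$ remains to be shown. The words with a
given skeleton, the words that $\A$ maps to a given formula, and the prefixes of
$W_\A$ form effectively regular languages. So each of the finitely many possible
transitions, and each possible term of a join $g(s)$, is decided by an emptiness
test for a regular language.
\qed
\end{proof}

\section{From Skeleton Trees to the Powerset Construction}\label{sec:powerset}

We now compare the skeleton tree with the particular automaton built
in~\cite{GLMN13}. Let $\A=(Q,q_0,\Pi,\delta,f)$ be a QDA, and for $S\subseteq Q$
put $R(S)=\bigcup_{n\ge0}\delta(S,\blank^n)$. The states of $\AEL$ are the
subsets of $Q$ reachable from its initial state $R(\{q_0\})$. For $a\neq\blank$
it has $\del(S,a)=R(\delta(S,a))$. It has a $\blank$-loop at $S$ if
$\delta(S,\blank)\ne\emptyset$, and no $\blank$-transition there otherwise. Its
labeling is $\fel(S)=\bigsqcup_{q\in S}f(q)$.

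Call a QDA \emph{complete} if its transition function is total. Call it
\emph{trim} if from the target of every transition some path, possibly empty,
leads to a state not labeled $\false$. Deleting the transitions that violate
this makes any QDA trim and preserves its language.

\begin{theorem}\label{thm:powerset}
For every QDA $\A$ over a finite lattice ordered by implication, $\AEL$ is an
EQDA with $\Lval(\A)\subseteq\Lval(\AEL)$. If $\B$ is an EQDA with
$\Lval(\A)\subseteq\Lval(\B)$, and $\A$ is trim or $\B$ is complete, then
$\Lval(\AEL)\subseteq\Lval(\B)$.
\end{theorem}

\begin{proof}
Let $\T=\T_{W_\A}$, and use the formula for $g(s)$ for all blank-free words $s$.
The words with skeleton $a_1\cdots a_k$ are those in
$\blank^*a_1\blank^*\cdots a_k\blank^*$. So a run of $\AEL$ on $u$ ends in the
set $\{\delta(q_0,x)\mid \sk(x)=\sk(u)\}$, whose label is $g(\sk(u))$. Hence
$\AEL$ is an EQDA, and it can differ from $\T$ only in which words $u$ with
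$g(\sk(u))\ne\false$ have a run.

For such $u$, both automata have a run on $\sk(u)$. After a prefix $s$ of
$\sk(u)$, the automaton $\AEL$ has a loop iff $\A$ has a run on some $x\blank$
with $\sk(x)=s$. The tree $\T$ has one iff some such run can be continued to a
state not labeled $\false$. Thus $\Lval(\T)\subseteq\Lval(\AEL)$, with equality
if $\A$ is trim, and Theorem~\ref{thm:tree} gives the first claim and the trim
case.

For arbitrary $\A$, deleting the blank positions from $v\in\Lval(\AEL)$ gives a
word accepted by $\T$, and hence by $\B$. If $\B$ is complete, it has a loop at
every state, and so it accepts $v$ as well.
\qed
\end{proof}

\noindent{\bf Future Work:}
We have treated only words. It would be interesting to see whether skeletons
also shorten the proof for skinny trees~\cite{GMP13}, where the lattice of data
formulas may be infinite.

\appendix
\section*{Appendix A}

Two examples explain the hypotheses that we have made explicit. In both,
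$\PV=\emptyset$, $Y=\{y\}$, and $D=\mathbb{Z}$, and we write $y$ for the letter
$(\emptyset,y)$.

\smallskip
\noindent{\bf The Proviso in Theorem~\ref{thm:powerset}:}
Let $\A$ have just the transitions $q_0\xrightarrow{y}q_1$ and
$q_0\xrightarrow{\blank}q_2$, with $f(q_1)=\true$ and $f(q_0)=f(q_2)=\false$.
Deleting the second transition gives an EQDA $\B$ with $\Lval(\B)=\Lval(\A)$.
But $\AEL$ has a loop at its initial state $\{q_0,q_2\}$. It therefore accepts
the valuation words over $\blank\,y$, which $\B$ rejects. The proof
in~\cite{GLMN13} misses this case because it takes for granted that $\B$ has a
run on every word accepted by $\AEL$.

\smallskip
\noindent{\bf The Order on Formulas:}
The definitions in~\cite{GLMN13} ask only that the lattice order be contained in
implication, while the proof there uses that joins are least with respect to
implication. The weaker condition is not enough. Let $F$ consist of $\false$,
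$\true$, and the four formulas
\begin{align*}
\alpha&\colon\ d(y)=0, & \gamma_1&\colon\ 0\le d(y)\le 2,\\
\beta&\colon\ d(y)=1,  & \gamma_2&\colon\ {-1}\le d(y)\le 1.
\end{align*}
Declaring these four pairwise incomparable gives a lattice whose order is
contained in implication. Let $\A$ be a QDA with
$W_\A=\{(y,\alpha),(\blank\,y,\beta)\}$. An EQDA that over-approximates $\A$
reaches the same state on $y$ and on $\blank\,y$, so this state is labeled
$\gamma_1$, $\gamma_2$, or $\true$. Both $\gamma_1$ and $\gamma_2$ are attained
by two-state over-approximations, and none of the three labels implies both.
Hence $\A$ has no least elastic over-approximation.

\end{document}
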